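\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hR}{\widehat{\mathcal{R}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}

\title{\textbf{Batch linear optimization can overfit:\\ the sample complexity of early-stopped mirror descent}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One pass of stochastic mirror descent (MD) learns a linear predictor to accuracy $\eps$ from $O(\eps^{-2})$ examples, whatever the convex loss and strongly convex mirror map. This work shows that the corresponding quantity for early-stopped \emph{batch} MD depends on the loss, through a one-dimensional modulus $\omega$ that measures how unevenly its curvature is spread.
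(a) For every convex loss, mirror map and norm, $O(\eps^{-2}+\omega(\eps)\eps^{-3})$ examples suffice, without projections.
(b) A matching lower bound holds when the uneven curvature occurs at nonvanishing slope. It applies to every stopping rule, every averaging scheme, and all step sizes up to $\eps^{-1/3}$.
The worst-case sample complexity is therefore $\Theta(\eps^{-3})$ for the hinge and absolute losses, $\Theta(\eps^{-5/2})$ for the Huber loss, and $O(\eps^{-2})$ for the squared and logistic losses. For a strictly decreasing loss, batch MD attains the stochastic rate in every geometry if and only if the curvature of the loss is a doubling measure. A polynomial gap already occurs for exponentiated gradient with the hinge loss.
\end{abstract}

\section{Introduction}

Given $n$ IID examples with losses $\ell_1,\dots,\ell_n$ and a mirror map $\psi$, there are two basic ways to run mirror descent \citep{NY}:
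\begin{align}
\text{stochastic MD},&& q_{i+1}&:=q_i-\eta_i\,\partial\ell_{i+1}(w_i), & w_{i+1}&:=\nabla\psi^*(q_{i+1}),\label{eq:smd}\\
\text{batch MD},&& q_{i+1}&:=q_i-\frac{\eta_i}{n}\sum_{k=1}^n\partial\ell_k(w_i), & w_{i+1}&:=\nabla\psi^*(q_{i+1}).\label{eq:md}
\end{align}
Here each $\ell_k$ is a convex function of a linear prediction. Both methods aim to come within $\eps$ of the test error of a comparator $u$ whose Bregman divergence $D_\psi(u,w_0)$ from the initialization is moderate.

Stochastic MD does so with $O(\eps^{-2})$ examples in any dimension and any norm. \citet{T22} showed that this holds with high probability even for unbounded losses and without projections. His guarantee for batch MD needs one more assumption, a bound on the Rademacher complexity of norm balls, which costs a dimension factor already for $\ell_1$. He asked whether this assumption can be dropped. The question tests a common view of implicit regularization, namely that early stopping can stand in for the explicit penalty $D_\psi(\cdot,w_0)$. The explicit penalty needs no such assumption \citep{KST}.

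The answer depends on the loss, and has two parts.

\begin{enumerate}[font=\bfseries]
\item \textbf{Batch MD can be polynomially worse on linear predictors.}
There are problems on which every point of the batch path has excess risk of order at least $n^{-1/3}$, while stochastic MD and explicit regularization with the same $\psi$ achieve $n^{-1/2}$. Known separations between stochastic and batch gradient descent use losses that are not functions of a linear prediction \citep{AKL,SSK}. For linear predictors in Euclidean geometry there is no such separation \citep{T22,ALS}.

\item \textbf{One modulus gives the rate.}
The gap is governed by how large a gradient the loss can exert at a small cost in value. Smoothness alone does not close it, and neither does strong convexity alone. Every sample complexity exponent between $2$ and $3$ occurs.
\end{enumerate}

The results are arranged as follows.

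\begin{enumerate}[font=\bfseries]
\item \textbf{Theorem~\ref{thm:upper}: an upper bound in every geometry.}
Section~\ref{sec:upper} gives a high probability bound for batch MD with no condition on the norm. For the squared and logistic losses, the $n^{-1/2}$ rate holds without the Rademacher assumption.

\item \textbf{Theorems~\ref{thm:lower} and~\ref{thm:eg}: lower bounds.}
Section~\ref{sec:lower} turns a single interval of uneven curvature into a hard problem. It also shows that batch exponentiated gradient with the hinge loss has worst-case excess risk $\Theta((D/n)^{1/3})$ against comparators at relative entropy $D\ge10\ln n$, compared with $O((D/n)^{1/2})$ for one stochastic pass.

\item \textbf{Corollaries~\ref{cor:char} and~\ref{cor:table}: the characterization.}
Section~\ref{sec:char} combines the bounds into a necessary and sufficient condition, and gives sharp rates for standard losses.
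\end{enumerate}

Section~\ref{sec:open} discusses related work and open problems. Full proofs are in the appendices.

\subsection{Notation}

\paragraph{Losses and risks.}
Fix a convex $\phi:\R\to\R_{\ge0}$ and any selection $\phi'$ of its subgradients. The loss of a prediction $\hat y=\ip xw$ is $\phi(\sgn(y)\hat y)$ in classification and $\phi(y-\hat y)$ in regression, where $\|x\|_*\le1$ and $|y|\le1$. In both cases an example has loss
\[
\ell(w)=\phi(\ip zw+c),\qquad \|z\|_*\le1,\quad |c|\le1,
\]
and $\partial\ell(w):=\phi'(\ip zw+c)z$. The lower bounds use $c=0$, so they apply to both forms. The population and empirical risks are $\cR$ and $\hR$.

\paragraph{The modulus.}
The curvature of $\phi$ between two points can be measured by the Jensen gap or by the symmetrized Bregman divergence:
\[
J(a,b):=\frac{\phi(a)+\phi(b)}2-\phi\Big(\frac{a+b}2\Big),\qquad S(a,b):=(\phi'(b)-\phi'(a))(b-a).
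\]
Always $S\ge4J$, and $S=8J$ for quadratics. When the curvature is concentrated near an endpoint, $S$ is much larger than $J$.

\begin{definition}
A \emph{modulus} for $\phi$ on an interval $I$ is a concave nondecreasing $\omega:\R_{\ge0}\to\R_{\ge0}$ such that $S(a,b)\le\omega(J(a,b))$ for all $a,b\in I$.
\end{definition}

\begin{lemma}\label{lem:moduli}
Suppose $|\phi'|\le\Lambda$ on $[-r,r]$. The following are moduli $\omega(\eps)$ on that interval: $4r\Lambda$ for every $\phi$; $2r\sqrt{8\beta\eps}$ if $\phi$ is $\beta$-smooth; $2\Lambda\sqrt{8\eps/\alpha}$ if $\phi$ is $\alpha$-strongly convex; $8\eps\sqrt{\beta/\alpha}$ if it is both; and $16(2+r)\eps$ for the logistic loss.
\end{lemma}

\paragraph{Mirror descent.}
The mirror map $\psi$ is a closed proper function on a finite-dimensional space, $1$-strongly convex with respect to a norm $\|\cdot\|$. Equivalently, its conjugate $\psi^*$ is $1$-smooth with respect to $\|\cdot\|_*$ \citep{KSST}. Given $q_0$, set $w_0:=\nabla\psi^*(q_0)$ and
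\[
D_\psi(v,w_i):=\psi(v)+\psi^*(q_i)-\ip{q_i}v\ \ge\ \tfrac12\|v-w_i\|^2.
\]
Write $g_i$ for the averaged subgradient in \eqref{eq:md}. For Legendre $\psi$, the update is the usual unprojected one, in which $w_{i+1}$ minimizes $\ip{\eta_ig_i}w+D_\psi(w,w_i)$. For negative entropy on the simplex it is exponentiated gradient \citep{KW}. The averaged iterate is $\bar w_i:=\frac1i\sum_{j<i}w_j$, and the excess risk is $\cE(w):=\cR(w)-\inf_{\dom\psi}\cR$.

\paragraph{Sample complexity.}
A \emph{problem of size $B$} consists of a normed space, a mirror map whose domain lies in $\{\|w\|\le B\}$, an initialization, a comparator $u$ with $D_\psi(u,w_0)\le B$, and a data distribution.

\begin{definition}
$N_B(\eps)$ is the least $N$ with the following property. For every $n\ge N$ and every problem of size $B$, with probability at least $1/2$, there exist step sizes in $(0,\eps^{-1/3}]$ and a convex combination $w$ of the batch MD iterates such that $\cR(w)\le\cR(u)+\eps$.
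\end{definition}

This definition lets an oracle tune the method after seeing both the sample and the distribution. The upper bound needs only a constant step size and uniform averaging.

\section{Upper bound, illustrative examples, and proof scheme}\label{sec:upper}

The first result covers bounded domains with arbitrary comparators, and unbounded domains with nearly optimal comparators.

\begin{theorem}\label{thm:upper}
Let $u\in\dom\psi$, $D:=D_\psi(u,w_0)$, $B>0$, and $W:=\{v:\|v-u\|\le B\}$. Suppose that $|\phi'|\le\Lambda$ and that $\omega$ is a modulus on $[-r,r]$, where $r:=1+\|u\|+B$. Given $\eps>0$, run $t$ steps of batch MD with constant step size $\eta\le\eps/\Lambda^2$. Suppose that either $\dom\psi\subseteq W$ or $B^2\ge6D+4t\eta(2\eps+\cE(u))$, and that
\[
n\ \ge\ \frac{4\Lambda^2}{\eps^2}\max\Big\{t\eta\,(2\eps+\omega(\eps)),\ 2B^2\ln\frac1\delta\Big\}.
\]
Then with probability at least $1-\delta$, for all $1\le i\le t$,
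\[
\frac{D_\psi(u,w_i)}{2i\eta}+\cR(\bar w_i)\ \le\ \cR(u)+\frac{3D}{2i\eta}+2\eps.
\]
\end{theorem}

Take any $t\ge\Lambda^2D/\eps^2$ and $\eta=D/(t\eps)$. If $\cE(u)\le\eps$, then $B^2=18D$ is allowed, and $\cR(\bar w_t)\le\cR(u)+4\eps$ holds from a sample size of order
\begin{equation}\label{eq:rate}
\Lambda^2D\left(\frac{1+\ln(1/\delta)}{\eps^2}+\frac{\omega(\eps)}{\eps^3}\right).
\end{equation}
The first term is the cost of stochastic MD. The second is the cost of reusing the sample.

\subsection{Illustrative examples}

\paragraph{Squared and logistic losses.}
Both have linear moduli by Lemma~\ref{lem:moduli}, so \eqref{eq:rate} is $O(\eps^{-2})$, with constants polynomial in $D$ and $\|u\|$. The dimension does not appear, for any norm.

\paragraph{General losses.}
Every convex loss has a constant modulus on each bounded interval. Batch MD therefore always achieves the dimension-free rate $n^{-1/3}$. If the loss is smooth or strongly convex, it achieves $n^{-2/5}$.

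\subsection{Proof sketch: bounding the divergence from initialization}

The usual MD analysis controls $D_\psi(u,w_i)$. \citet{T22} uses this term to keep the iterates in a norm ball by induction, and the proof here borrows that induction. A norm ball, however, can have large Rademacher complexity. The sets that are small in every geometry are the sublevel sets of $D_\psi(\cdot,w_0)$, in which the iterate is the \emph{first} argument.

Convexity of $\psi^*$ gives access to that quantity:
\[
D_\psi(w_k,w_0)\le\eta\sum_{j<k}\ip{g_j}{w_j-w_k}.
\]
This is the known fact that such methods have nonnegative linear regret \citep{GM}. Up to differences of empirical risks, the summands are averages of $S$, which the modulus converts into Jensen gaps. If $\bar J$ is the average Jensen gap between two iterates, the result is roughly $D_\psi(\bar w_t,w_0)\lesssim D+t\eta\,\omega(\bar J)$. On the other hand, averaging the iterates lowers the empirical risk by at least $\bar J$. Once $n\gtrsim D\omega(\eps)/\eps^3$, this gain pays for the added complexity.

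\section{Lower bounds, an illustrative example, and proof scheme}\label{sec:lower}

The second term in \eqref{eq:rate} is necessary. A single pair of points with small $J$ and large $S$ produces a hard problem.

\begin{theorem}\label{thm:lower}
Let $r\ge1$ and $\alpha>0$, and suppose $|\phi'|\le\Lambda$ on $[-r-3,r+3]$. There is a constant $C=C(r,\alpha,\Lambda)$ with the following property. Suppose $a,b\in[-r,r]$, $\eps>0$ and $n$ satisfy
\[
\Big|\phi'\Big(\frac{a+b}2\Big)\Big|\ge\alpha,\qquad J(a,b)<\eps\le\frac{S(a,b)}C,\qquad \frac1{\eps^2}\le n\le\frac{S(a,b)}{\eps^3}.
\]
Then there is a problem of size $C$, with a Legendre mirror map and $\cE(u)\le C\eps$, on which the following holds with probability at least $0.9$. For every sequence of step sizes in $(0,\eps^{-1/3}]$, every convex combination $w$ of the batch MD iterates satisfies
\[
\cR(w)>\cR(u)+\eps.
\]
\end{theorem}

The step sizes may be arbitrarily small and may depend on the sample, and the number of iterations is unlimited. In particular, a validation set cannot help, because the path contains no good point.

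\subsection{Illustrative example: exponentiated gradient and the hinge loss}

The mirror map in Theorem~\ref{thm:lower} is built for the given $\phi$, $\eps$ and $n$. For the hinge loss $\phi(s)=(1-s)_+$, entropy already suffices.

\begin{theorem}\label{thm:eg}
There is an absolute constant $c>0$ such that the following holds for all large $n$ and all $D\in[10\ln n,cn]$. There are a simplex, an initialization $w_0$ of full support, and a distribution with $\|x\|_\infty\le2$ whose hinge risk is minimized over the simplex by a vertex $u$ with $\mathrm{KL}(u\|w_0)\le D$, such that, with probability at least $0.9$, for all step sizes in $(0,n^{1/3}]$, every convex combination $w$ of the batch exponentiated gradient iterates satisfies
\[
\cR(w)-\cR(u)\ge c\,(D/n)^{1/3}.
\]
\end{theorem}

Theorem~\ref{thm:upper}, applied to $\phi(2\,\cdot)$ with a constant modulus, matches this in both $D$ and $n$.

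The example also shows that batch MD need not follow MD on the population risk. In the construction, the batch path never puts weight above $1/2$ on $u$. By the standard regret bound, the averaged population path with small steps puts weight at least $3/4$ on $u$ by time $t\eta=O((D^2n)^{1/3})$. For $D=10\ln n$ this time is $o(\sqrt n)$, a horizon on which the two Euclidean paths, with small steps, are within $o(1)$ of each other \citep{ALS}.

\subsection{Proof sketch: amplifying the sampling noise}

Suppose the comparator is better than $w_0$ by $\eps$, so that MD needs time about $1/\eps$ to find it. Add $K$ cells of pure label noise. Fitting their empirical signs lowers the training error by $\sqrt{K/n}$, which beats the comparator when $n\lesssim K/\eps^2$. That sign pattern lies at divergence about $K$ from $w_0$. The gradient of the noise alone needs time $K/\eps$ to reach it, which is why early stopping normally works.

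Uneven curvature provides a shortcut. Take $K\approx S(a,b)/\eps$. An example whose prediction sits at the curved end of $[a,b]$, called a \emph{wall}, exerts a gradient $K\eps$ at a cost of only $\eps$ in risk. In the construction, a small response to the noise selects which of two walls in each cell pushes harder. The walls then move the dual variables toward the noise pattern in time $1/\eps$, before the comparator has been learned.

For the hinge loss, an arbitrarily small displacement switches a wall on, so one layer of walls suffices. For a smooth loss, displacing a wall costs risk, and a layer may amplify the signal by only $\sqrt K$. The general construction therefore uses two layers, with gates that release each layer once its signal has been stored.

\section{Final examples: characterization and sharp rates}\label{sec:char}

Say that $\phi$ has \emph{doubling curvature} if for every bounded interval $I$ there is a $C$ such that
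\[
\phi'(m+L)-\phi'(m-L)\le C\big(\phi'(m+L/2)-\phi'(m-L/2)\big)\quad\text{whenever }[m-L,m+L]\subseteq I.
\]
Asymptotics in this section are as $\eps\to0$.

\begin{corollary}\label{cor:char}
Let $\phi$ be convex and strictly decreasing. Let $\omega$ be continuous, concave and nondecreasing, with $\omega(\eps)\ge\eps$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $N_B(\eps)=O(\omega(\eps)/\eps^3)$ for every $B$.
\item On every bounded interval, some multiple of $\omega$ is a modulus for $\phi$.
\end{enumerate}
In particular, $N_B(\eps)=O(\eps^{-2})$ for every $B$ if and only if $\phi$ has doubling curvature.
\end{corollary}

\begin{corollary}\label{cor:table}
For each loss below and every sufficiently large fixed $B$, the sample complexity of batch MD is as listed.
\begin{center}\upshape
\begin{tabular}{ll}
\toprule
Loss & $N_B(\eps)$\\
\midrule
hinge, absolute & $\Theta(\eps^{-3})$\\
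Huber (smooth), $|s|+s^2$ (strongly convex) & $\Theta(\eps^{-5/2})$\\
$1-s+(s_+)^p$ with $p>1$ & $\Theta(\eps^{-2-1/p})$\\
squared, logistic & $O(\eps^{-2})$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

Stochastic MD needs $O(\eps^{-2})$ examples in every row. So does minimizing $\hR+D_\psi(\cdot,w_0)/\sqrt n$, by Lemma~\ref{lem:dev}.

\section{Further related work and open problems}\label{sec:open}

\paragraph{Early-stopped mirror descent.}
\citet{VKR} bound the squared-loss risk by the offset complexity of the sets $\{w:D_\psi(u,w)\le D\}$, and \citet{WKR} give sharp bounds in Gaussian linear regression. \citet{PZTT} obtain rates of order $\sqrt{(\log d)/n}$ for batch exponentiated gradient in dimension $d$. This is consistent with Theorem~\ref{thm:eg}, where $\log d\approx(D^2n)^{1/3}$; that theorem shows that for the hinge loss, $\log d$ cannot be replaced by the relative entropy of the comparator. \citet{SLS} control the norm of MD iterates for smooth losses under an additional growth condition on $\psi$. Theorem~\ref{thm:upper} asks only that $\psi$ be strongly convex, and leaves no complexity term to evaluate.

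The rates here are worst case over mirror maps. Which fixed mirror maps are safe for every loss? Does exponentiated gradient exhibit the $n^{-2/5}$ rate with the Huber loss?

\paragraph{Stochastic versus batch methods.}
For general convex Lipschitz losses in Euclidean space, batch gradient descent can need more iterations than SGD \citep{AKL}, but small steps restore the optimal sample complexity \citep{BFGT}. \citet{SSK} separate the sample complexities using nonconvex individual losses. \citet{VSSK} show that non-quadratic MD can amplify a perturbation of its initialization exponentially. Their construction, like the one in Appendix~\ref{app:lower}, uses a coordinate as a clock. Instability alone does not imply a slow rate here, since Theorem~\ref{thm:upper} gives $n^{-1/2}$ for doubling losses in every geometry.

\paragraph{Limits of the lower bounds.}
The slope condition in Theorem~\ref{thm:lower} supplies the sampling noise. It excludes the squared hinge, whose curvature is uneven only where its slope vanishes. For that loss Theorem~\ref{thm:upper} gives $O(\eps^{-5/2})$, and the true exponent remains open. The lower bounds also leave open whether a few steps larger than the stated caps can improve the worst-case rate.

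\appendix

\section{Technical preliminaries}

\subsection{Losses}

For $[a,b]=[m-L,m+L]$, write $\Gamma(x):=\phi'(m+x)-\phi'(m-x)$. Then
\begin{equation}\label{eq:JS}
S(a,b)=2L\,\Gamma(L),\qquad J(a,b)=\frac12\int_0^L\Gamma(x)\,dx=\frac12\int_a^b\min\{s-a,b-s\}\,d\phi'(s).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:moduli}]
Always $2L\le2r$ and $\Gamma(L)\le2\Lambda$. If $\phi$ is $\beta$-smooth, then $\Gamma$ is $2\beta$-Lipschitz with $\Gamma(0)=0$, so $J\ge\Gamma(L)^2/(8\beta)$. If $\phi$ is $\alpha$-strongly convex, then $J\ge\alpha(2L)^2/8$. Pairing either bound on $2L$ with either bound on $\Gamma(L)$ gives the first four claims.

The logistic loss satisfies $|\phi'''|\le\phi''$. Let $h:=\min\{1,(b-a)/4\}$. The integral of $\phi''$ over each end segment of length $h$ is at most $e$ times its integral over the adjacent segment of length $h$. Hence $\Gamma(L)\le(1+e)\int_{a+h}^{b-h}\phi''\le2(1+e)J/h$, and $S\le8\max\{4,2r\}J$.
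\end{proof}

The next lemma is a one-dimensional form of a known link between doubling and approximate symmetry of Bregman divergences \citep[see][]{FM}.

\begin{lemma}\label{lem:doubling}
$\phi$ has doubling curvature if and only if it has a linear modulus on every bounded interval.
\end{lemma}
\begin{proof}
If $\Gamma(L)\le C\Gamma(L/2)$, then $J\ge L\Gamma(L/2)/4\ge S/(8C)$. Conversely, suppose $S\le CJ$ with $C\ge4$, and let $\theta:=2/C$. By \eqref{eq:JS}, $4\Gamma(L)\le C\Gamma((1-\theta)L)+C\theta\,\Gamma(L)$, so $\Gamma(L)\le(C/2)\Gamma((1-\theta)L)$. Iterate this $k$ times, where $(1-\theta)^k\le1/2$.
\end{proof}

\subsection{Concentration}

Here and in Appendix~\ref{app:upper}, replace $\psi$ by $D_\psi(\cdot,w_0)$. This leaves the primal iterates unchanged, and gives $q_0=0$, $\psi\ge0$ and $\psi^*(0)=0$. The following bound is standard \citep{MZ,KST}.

\begin{lemma}\label{lem:dev}
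With $W$ and $\Lambda$ as in Theorem~\ref{thm:upper}, fix $\lambda>0$. With probability at least $1-\delta$, every $v\in W\cap\dom\psi$ satisfies
\[
\cR(v)-\cR(u)\le\hR(v)-\hR(u)+\frac{\psi(v)}\lambda+\frac{2\lambda\Lambda^2}n+\Lambda B\sqrt{\frac{2\ln(1/\delta)}n}.
\]
\end{lemma}
\begin{proof}
Let $\Phi$ be the supremum over these $v$ of $(\cR-\hR)(v)-(\cR-\hR)(u)-\psi(v)/\lambda$. Changing one example changes $\Phi$ by at most $2\Lambda B/n$, so McDiarmid's inequality bounds $\Phi-\E\Phi$ by the last term.

Let $s_k$ be independent uniform signs. The contraction inequality with an offset \citep[Lemma~5]{MZ} states that
\[
\E\sup_v\Big[p(v)+\sum_ks_kh_k(a_k(v))\Big]\le\E\sup_v\Big[p(v)+\Lambda\sum_ks_ka_k(v)\Big]
\]
for arbitrary $p,a_k$ and $\Lambda$-Lipschitz $h_k$. By symmetrization and this inequality,
\[
\E\Phi\le\E\sup_v\Big[\frac2n\sum_ks_k\ell_k(v)-\frac{\psi(v)}\lambda\Big]\le\frac1\lambda\,\E\,\psi^*\Big(\frac{2\lambda\Lambda}n\sum_ks_kz_k\Big).
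\]
By smoothness of $\psi^*$, each of the $n$ centered summands adds at most $\frac12(2\lambda\Lambda/n)^2$ to the last expectation. Thus $\E\Phi\le2\lambda\Lambda^2/n$.
\end{proof}

\section{The upper bound: Theorem~\ref{thm:upper}}\label{app:upper}

Define
\begin{gather*}
d_j:=\hR(u)+\frac{\eta\Lambda^2}2-\hR(w_j),\qquad Y_i:=D+\eta\sum_{j<i}d_j,\\
\bar J_i:=\frac1{i^2}\sum_{j,k<i}\Big[\frac{\hR(w_j)+\hR(w_k)}2-\hR\Big(\frac{w_j+w_k}2\Big)\Big]\ge0.
\end{gather*}

\begin{lemma}\label{lem:det}
If $w_0,\dots,w_{i-1}\in W$, then $D_\psi(u,w_l)\le Y_l$ for all $l\le i$, and
\[
\hR(\bar w_i)-\hR(u)\le\frac{\eta\Lambda^2}2+\frac{D-Y_i}{i\eta}-\bar J_i,\qquad
\psi(\bar w_i)\le Y_i+D+\frac{i\eta}2\,\omega(\bar J_i).
\]
\end{lemma}
\begin{proof}
For $j<i$, smoothness of $\psi^*$ and convexity of $\hR$ give
\[
D_\psi(u,w_{j+1})-D_\psi(u,w_j)\le\eta\ip{g_j}{u-w_j}+\eta^2\Lambda^2/2\le\eta d_j.
\]
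This proves the first claim, and in particular $Y_l\ge0$. Since $\bar w_i$ is the average of the midpoints $(w_j+w_k)/2$, convexity gives $\hR(\bar w_i)\le\frac1i\sum_{j<i}\hR(w_j)-\bar J_i$, which is the second claim.

For the third, convexity gives $\psi^*(q_{j+1})\ge\psi^*(q_j)-\eta\ip{g_j}{w_j}$. Let $S_{jk}:=\ip{g_j-g_k}{w_j-w_k}$. Since $\ip{g_k}{w_j-w_k}\le\hR(w_j)-\hR(w_k)=d_k-d_j$, every $k<i$ satisfies
\[
\psi(w_k)=\ip{q_k}{w_k}-\psi^*(q_k)\le\eta\sum_{j<k}\ip{g_j}{w_j-w_k}\le\eta\sum_{j<k}(S_{jk}+d_k-d_j).
\]
The quantity $S_{jk}$ is a sample average of $S$, and the summands of $\bar J_i$ are sample averages of $J$ at the same arguments. Concavity of $\omega$ therefore gives $\sum_{j<k<i}S_{jk}\le\frac{i^2}2\omega(\bar J_i)$. Moreover,
\[
\eta\sum_{j<k<i}(d_k-d_j)=(i-1)(Y_i-D)-2\sum_{l=1}^{i-1}(Y_l-D)\le(i-1)(Y_i+D).
\]
The claim follows from $\psi(\bar w_i)\le\frac1i\sum_{k<i}\psi(w_k)$.
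\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:dev} with $\lambda:=t\eta(2+\omega(\eps)/\eps)$. By the assumption on $n$, the last two terms there are each at most $\eps/2$.

Both alternatives in the theorem give $w_0\in W$. Suppose that $w_0,\dots,w_{i-1}\in W$ for some $i\le t$. Concavity and monotonicity give $\omega(\bar J_i)\le\omega(\eps)(1+\bar J_i/\eps)$, so Lemma~\ref{lem:det} yields
\[
\frac{\psi(\bar w_i)}\lambda\le\frac{Y_i+D}{2i\eta}+\frac{\eps+\bar J_i}2.
\]
Insert this and the bound on $\hR(\bar w_i)$ into Lemma~\ref{lem:dev}, and use $\eta\Lambda^2\le\eps$:
\[
\cR(\bar w_i)-\cR(u)\le\frac{3D-Y_i}{2i\eta}+2\eps.
\]
Since $D_\psi(u,w_i)\le Y_i$, this is the claim at time $i$.

It remains to check that $w_i\in W$, which is automatic if $\dom\psi\subseteq W$. Otherwise, the left side above is at least $-\cE(u)$, so $\|w_i-u\|^2\le2Y_i\le6D+4t\eta(2\eps+\cE(u))\le B^2$.
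\end{proof}

\section{Exponentiated gradient: Theorem~\ref{thm:eg}}

Let $K:=\lceil(D^2n)^{1/3}\rceil$ and $\eps:=c_1(D/n)^{1/3}$ for a small absolute constant $c_1$. All step sizes are at most $K$, and $n/K$ is as large as desired when $c$ is small.

\paragraph{The problem.}
The coordinates, with their unnormalized initial weights, are:
\begin{itemize}
\item the comparator $\star$, with weight $e^{1-D}$;
\item \emph{sensors} $(k,\tau)\in[K]\times\{\pm1\}$, each with weight $1/(2K)$;
\item \emph{patterns} $\sigma\in\{\pm1\}^K$, each with weight $e^{-16K}$.
\end{itemize}
The total weight is at most $e$, so the vertex $u$ at $\star$ has $\mathrm{KL}(u\|w_0)\le D$.

An example has $y=1$ and $x=\mathbf1-f$ with $\|f\|_\infty\le1$, so its loss is $\ip wf_+$. Each of the following three types has probability $1/3$, with its indices drawn uniformly.
\begin{itemize}
\item \emph{Noise $(k,s)\in[K]\times\{\pm1\}$:} $f=(\mathbf1-sh)/2$, where $h_{(k,\tau)}=\tau$, $h_\sigma=\sigma_k$, and $h$ is zero elsewhere.
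\item \emph{Wall $(k,\tau)\in[K]\times\{\pm1\}$:} $f_{(k,\tau')}=\tau\tau'/(4n)$, $f_\sigma=-\mathbf1[\sigma_k=\tau]$, and $f$ is zero elsewhere.
\item \emph{Signal:} $f_\star=0$, and $f=3\eps$ elsewhere.
\end{itemize}
Then $\cR(u)=1/6$ and $\cR(w)\ge1/6+\eps(1-w_\star)$. It suffices to show that every iterate has $w_\star\le1/2$.

\paragraph{The sample.}
Let $\xi_k$ be $1/(2n)$ times the sum of $s$ over the noise examples with index $k$. Call $k$ \emph{good} if $|\xi_k|\ge c_0/\sqrt{nK}$ and both of its walls have empirical frequency at least $1/(12K)$. For a small absolute $c_0$, the Berry--Esseen and Chebyshev inequalities show that each $k$ is good with probability at least $0.95$. By Markov's inequality, at least $K/2$ indices are good with probability at least $0.9$. Fix such a sample. By symmetry, relabel the signs so that all $\xi_k\ge0$.

\paragraph{The dynamics.}
Index the iterates by their time $t$, the sum of the preceding step sizes. Noise and signal examples always have $\ip wf>0$, so their gradients are constant. Let $A_{k,\tau}\in[0,t]$ be the frequency of wall $(k,\tau)$ times the sum of $\eta_i|\phi'|$ at that wall over the preceding steps. After removing a common factor, the weight of $\star$ is at most $e^{1-D+3\eps t}$, and the sensors and patterns have weights
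\[
\frac{e^{\tau\zeta_k}}{2K}\quad\text{and}\quad\exp\Big(-16K+\sum_k(\sigma_k\xi_kt+A_{k,\sigma_k})\Big),\qquad\text{where }\zeta_k:=\xi_kt-\frac{A_{k,+}-A_{k,-}}{4n}.
\]
Let $Z$ be the total weight of the patterns. At wall $(k,\tau)$, the unnormalized value of $\ip wf$ is $\tau\sinh(\zeta_k)/(4nK)$ minus a number in $(0,Z]$.

If $\xi_k=0$, induction shows that $\zeta_k=0$ and neither wall is ever active. Otherwise $\xi_k\ge1/(2n)$, so $\zeta_k\ge t/(4n)$. In that case wall $(k,-)$ is never active, and wall $(k,+)$ is active whenever $t\ge1$ and $Z<\theta:=1/(16n^3)$. Writing $A_k:=A_{k,+}$,
\[
Z=e^{-16K}\prod_k\big(e^{\xi_kt+A_k}+e^{-\xi_kt}\big),
\]
which is nondecreasing along the path.

The $\xi_k$ and the wall frequencies sum to at most $1$, so $Z\le e^{t-15K}<\theta$ for $t\le14K$. Some iterate has time in $[1,2K]$. Hence every good $k$ has $A_k\ge1$ once $t\ge14K$. Likewise, at any iterate with $Z<\theta$, every good $k$ has $A_k\ge(t-2K)/(12K)$. This gives $Z\ge\exp(-16K+(t-2K)/24)$, and so $t<386K$. The first iterate with time $t_*\ge386K$ therefore has $Z\ge\theta$, and $t_*\le387K$.

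From $t_*$ on, increasing the $A_k$ only increases $Z$, and for small $c_1$,
\[
\frac{\partial\ln Z}{\partial t}=\sum_k\xi_k\tanh\Big(\xi_kt+\frac{A_k}2\Big)\ge\frac{c_0}5\sqrt{\frac Kn}\ge3\eps.
\]
Thus $Z\ge\theta e^{3\eps(t-t_*)}$ for $t\ge t_*$. For small $c_1$ we also have $3\eps t_*\le D/2$, and $e^{1-D/2}\le\theta$ because $D\ge10\ln n$. So the weight of $\star$ is at most $\theta$ before $t_*$ and at most $Z$ afterwards. The sensors always have total weight at least $1$. In both cases $w_\star\le1/2$. \qed

\section{The general lower bound: Theorem~\ref{thm:lower}}\label{app:lower}

In this appendix $O(\cdot)$ hides constants that depend only on $(r,\alpha,\Lambda)$. A constant $M$ is chosen large in terms of these, and $O_M(\cdot)$ may also depend on $M$. Finally, $C$ is chosen large in terms of $M$. Let $m:=(a+b)/2$. After reflecting $\phi$ and the data if necessary, $\phi'(m)\ge\alpha$.

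\subsection{The construction}

\paragraph{Two steep intervals.}
For $L$ slightly larger than $|b-a|/2$, put
\[
H(x):=J(m-Lx,m+Lx),\qquad F(x):=\frac L{2\eps}\big(\phi'(m+Lx)-\phi'(m-Lx)\big).
\]
Since $\phi'$ has only countably many discontinuities, $L$ can be chosen so that $H(1)\le\eps$, $|m|+L\le r+1$, and $F$ is continuous at every positive rational. The function $F$ is nondecreasing, $\int_0^1F=H(1)/\eps\le1$, and $F(1)\ge S(a,b)/(4\eps)\ge C/4$. Thus $K:=\lfloor F(1)\rfloor$ is as large as desired in terms of $M$, and
\begin{equation}\label{eq:basic}
n\le\frac{8K}{\eps^2},\qquad K\le\frac{\Lambda L}\eps,\qquad F(1)\le2K,\qquad0\le F(x)\le\frac1{1-x}\quad(0\le x<1).
\end{equation}
In particular $\eps=O(1/K)$.

For a subinterval of $[0,1]$, let $\delta$ be its length and $\Delta$ the increment of $F$ across it. The interval $[1-2/K,1]$ has $\Delta\ge K/2$, hence $\Delta/\delta\ge K^2/4$ and $\delta\Delta\ge1$. Bisect it repeatedly, keeping the half with the larger increment. The ratio $\Delta/\delta$ never decreases, and each step multiplies $\delta\Delta$ by a factor in $[1/4,1/2]$. Stop when $\delta\Delta\le\gamma_j$ first holds, for $\gamma_1:=1/K$ and $\gamma_2:=M^{-12}$ respectively. This gives two intervals with rational endpoints and
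\begin{equation}\label{eq:intervals}
\delta_j\Delta_j\le\gamma_j,\qquad\Delta_j\ge K\sqrt{\gamma_j}/4,\qquad\delta_j\le2\sqrt{\gamma_j}/K.
\end{equation}
Let $\rho_j$ be their midpoints, and let $F_j:=F(\rho_j+\delta_j/2)\le2K$.

\paragraph{The data.}
Use $d:=\lceil M^6\eps^2n/L^2\rceil$ cells. By $\eps^2n\ge1$ and \eqref{eq:basic},
\begin{equation}\label{eq:d}
M^6\le\frac{L^2d}{\eps^2n}\le2M^6,\qquad L^2d=O_M(K),\qquad\frac dn=O_M(K^{-2}).
\end{equation}
Cell $k$ has a \emph{noise coordinate} $(k,\circ)$ and four \emph{wall coordinates} $(k,j,\tau)$, with $j\in\{1,2\}$ and $\tau=\pm1$. There are also four control coordinates $0,1,2,3$, of which $0$ is an intercept. Write $w[c]$ for coordinate $c$ of $w$, and $e_c$ for the basis vector. The distribution of $z$ is
\begin{center}
\begin{tabular}{ll}
\toprule
Value of $z$ & Probability\\
\midrule
$me_0\pm Le_c$, for each cell coordinate $c$ and each sign & $1/(20d)$\\
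$(r+2)e_0-e_1$ & $M\eps$\\
$(r+1)e_0+e_2$ & $M^2\eps$\\
$(r+2)e_0-e_3$ & $M^2\eps$\\
$0$ & the remainder\\
\bottomrule
\end{tabular}
\end{center}
With $c$ ranging over cell coordinates, set $\|w\|:=(r+3)\max\{|w[0]|,\dots,|w[3]|,\ L\max_c|w[c]|\}$. Then $\|z\|_*\le1$.

\paragraph{The mirror map.}
Set $\kappa:=\kappa_2:=M^{-3}$ and $\kappa_1:=K^{-1/2}\le\kappa$. For a dual vector $q$, write $Q_c:=10d\,q[c]$ on cell coordinates and $Y_{k,j}:=Q_{k,j,-}-Q_{k,j,+}$. Define three \emph{levels}, with thresholds $s_j$:
\begin{align*}
Z_{k,0}&:=Q_{k,\circ}/K-\delta_1Y_{k,1}/2,& s_0&:=1/K,\\
Z_{k,1}&:=\kappa_1Y_{k,1}-\delta_2Y_{k,2}/2,& s_1&:=1/8,\\
Z_{k,2}&:=\kappa_2Y_{k,2}+Q_{k,\circ}/4,& s_2&:=K/(8M^9).
\end{align*}
By \eqref{eq:intervals}, $\kappa_j\Delta_j\ge2s_j$ for $j=1,2$. Fix the following times, speeds and gate thresholds:
\begin{gather*}
T_1:=1,\qquad T_2:=9M^5,\qquad T_3:=M^{11},\\
V_j:=M(F_j+M^3),\qquad\theta_j:=4T_jV_j\quad(j=1,2),\qquad\theta_3:=2\Lambda M^2T_3.
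\end{gather*}
Let $h_j$ and $\chi$ be the convex functions vanishing at $0$ for which $h_j'(x)$ is $x/s_j$ clipped to $[-1,1]$ and $\chi'(x)$ is $x$ clipped to $[0,1]$. Put $G_3:=q[3]$ and
\begin{align*}
G_j&:=q[j]+\frac1{10d}\sum_k\Big[h_j(Z_{k,j})-2\kappa\sum_\tau Q_{k,j,\tau}\Big]\qquad(j=1,2),\\
\Psi(q)&:=q[0]+\frac1{10d}\sum_k\Big[h_0(Z_{k,0})+\sum_{j,\tau}\rho_jQ_{k,j,\tau}\Big]+\sum_{j=1}^3\chi(G_j-\theta_j).
\end{align*}
The function $\Psi$ is convex, because $\chi$ is convex and nondecreasing. Write $\zeta_{k,j}:=h_j'(Z_{k,j})$. Define the \emph{gates} $\lambda_j:=\chi'(G_j-\theta_j)$ for $j=1,2,3$, and set $\lambda_0:=1$. Then $v:=\nabla\Psi(q)$ has coordinates
\begin{equation}\label{eq:v}
\begin{gathered}
v[j]=\lambda_j,\qquad v[k,\circ]=\frac{\zeta_{k,0}}K+\frac{\lambda_2\zeta_{k,2}}4,\\
v[k,j,\tau]=\rho_j+\frac{\tau\delta_j}2\lambda_{j-1}\zeta_{k,j-1}-\lambda_j(2\kappa+\tau\kappa_j\zeta_{k,j}).
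\end{gathered}
\end{equation}

To check smoothness, move $q$ in a direction of unit dual norm. The vector $Q$ moves at $\ell_1$ speed $O(dL)$. The coefficients of $Z_{k,j}$ are bounded by $b_j$, where $(b_0,b_1,b_2):=(1/K,K^{-1/2},1)$. So the second derivative of $\frac1{10d}\sum_kh_j(Z_{k,j})$ is $O(b_j^2L^2d/s_j)$ almost everywhere, and this is $O_M(1)$ by \eqref{eq:d}. The first derivative of each $G_j$ is $O(1)$. Hence $\Psi$ is $O_M(1)$-smooth.

To obtain a Legendre map, let $\Psi_\mu(q):=\Psi(q)+\mu\sum_c(\sqrt{1+q[c]^2}-1)$, summing over all coordinates. Choose $\mu\in(0,\eps]$ so small that $\mu':=\mu(1+|m|/L)$ is at most $\kappa/(2K)$, and $F$ varies by at most $1/2$ within distance $\mu'$ of each of the six points $\rho_j,\ \rho_j\pm\delta_j/2$. The function $\Psi_\mu$ is finite, strictly convex, and $\beta$-smooth for some $1\le\beta=O_M(1)$. Therefore
\[
\psi:=\beta\,\Psi_\mu^*
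\]
is $1$-strongly convex, and it is Legendre because conjugation preserves that property \citep[Theorem~26.5]{Rock}. Its domain lies in the closed convex hull of the range of $\nabla\Psi_\mu$, and hence in a ball of radius $O(1)$.

Start from $q_0:=0$, so that $w_0=\nabla\Psi(0)$, and let $u:=w_0+e_3$. Convexity gives $\Psi_\mu(q)\ge\ip{w_0}q+\chi(q[3]-\theta_3)$. Thus $D_\psi(u,w_0)\le\beta(\theta_3+1/2)=O_M(1)$, and the problem has size $C$.

\subsection{The sample}

Let $P_{c,\pm}$ be $20d$ times the empirical frequency of $me_0\pm Le_c$. Define
\[
\xi_k:=-\frac{L\phi'(m)}{2\eps}(P_{k,\circ,+}-P_{k,\circ,-}),\qquad\sigma_k:=\sgn\xi_k,\qquad\nu_k:=\frac{\Lambda L}\eps\sum_{c\text{ in cell }k}\ \sum_\pm|P_{c,\pm}-1|.
\]
Note that $|\xi_k|\le\nu_k$. Call cell $k$ \emph{good} if $|\xi_k|\ge M^2$ and $\nu_k\le M^4$.

By \eqref{eq:d}, $\E\nu_k^2=O(M^6)$. The variable $\xi_k$ is a centered IID sum with variance at least $10\alpha^2M^6$ and Berry--Esseen error $O(\sqrt{d/n})=O_M(1/K)$. So a cell fails to be good with probability $O(1/M)$. Also $\Pr[|\xi_k|<c_2M^3]\le0.01$ for some $c_2>0$ depending only on $\alpha$. By the Markov and Chebyshev inequalities, the following all hold with probability at least $0.9$:
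\begin{itemize}
\item the fraction of cells that are not good is $O(1/M)$;
\item $\frac1d\sum_k\nu_k^2=O(M^6)$;
\item at least half of the cells have $|\xi_k|\ge c_2M^3$;
\item each of the three control examples has frequency within a factor $2$ of its probability.
\end{itemize}
Fix such a sample. The rest of the proof is deterministic.

\subsection{Rates of change}

Fix the step sizes. Any convex combination involves finitely many iterates, so we may assume that their sum diverges. Since $\nabla\psi^*(q)=\nabla\Psi_\mu(q/\beta)$, evaluate all the quantities above at $q=q_i/\beta$. Then $w_i$ is within $\mu$ of $v$ in each coordinate.

Assign iterate $i$ the \emph{time} $t:=(\eps/\beta)\sum_{l<i}\eta_l$. Each step lasts at most $\eps^{2/3}=O(K^{-2/3})$. A dot denotes the change of a quantity over the next step, divided by the duration of that step.

\paragraph{Control coordinates.}
The control examples evaluate $\phi'$ in $[r,r+3]$, where $\alpha\le\phi'\le\Lambda$. Thus
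\begin{equation}\label{eq:control}
\alpha M/2\le\dot q[1]\le2\Lambda M,\qquad|\dot q[2]|,\ |\dot q[3]|\le2\Lambda M^2.
\end{equation}

\paragraph{Noise coordinates.}
For a cell coordinate $c$, let $\phi'_\pm:=\phi'(mw[0]\pm Lw[c])$. Then
\[
\dot Q_c=-\frac L{2\eps}(P_{c,+}\phi'_+-P_{c,-}\phi'_-).
\]
At a noise coordinate both arguments are within $L/2$ of $m$, and $F(1/2)\le2$. Hence
\begin{equation}\label{eq:noise}
|\dot Q_{k,\circ}-\xi_k|\le2(P_{k,\circ,+}+P_{k,\circ,-})\le4+2\nu_k/K.
\end{equation}
In particular, $\sigma_k\dot Q_{k,\circ}\ge M^2-5$ in every good cell.

\paragraph{Walls.}
At a wall coordinate $c=(k,j,\tau)$, define the \emph{force} $f_c:=\frac L{2\eps}(\phi'_+-\phi'_-)$. It lies between $F(v[c]-\mu')$ and $F(v[c]+\mu')$, and the errors $|\dot Q_c+f_c|$ within cell $k$ sum to at most $\nu_k/2$. By \eqref{eq:v}, $1/2\le v[c]\le\rho_j+\delta_j/2-\kappa\lambda_j$. Together with \eqref{eq:basic}, this gives
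\begin{equation}\label{eq:force}
0\le f_c\le F_j+1\le3K,\qquad f_c\le\frac2{\kappa\lambda_j}\quad\text{if }\lambda_j\ge\frac1K.
\end{equation}
Let $\pi_{k,j}:=\sigma_k\lambda_{j-1}\zeta_{k,j-1}\in[-1,1]$ be the input to layer $j$. When $\lambda_j=0$, the walls $\tau=\pm\sigma_k$ have $v[k,j,\tau]=\rho_j\pm\pi_{k,j}\delta_j/2$. So if $\lambda_j=0$ and $k$ is good, then
\begin{equation}\label{eq:closed}
\begin{aligned}
&|\dot Y_{k,j}|\le\Delta_j+M^4,\\
&\sigma_k\dot Y_{k,j}\ge-M^4&&\text{if }\pi_{k,j}\ge0,\\
&\sigma_k\dot Y_{k,j}\ge\Delta_j-M^4\ \text{ and }\ f_{k,j,\sigma_k}\ge F_j-1&&\text{if }\pi_{k,j}=1.
\end{aligned}
\end{equation}

\paragraph{Gates.}
Say that level $j$ is \emph{locked} if $\sigma_kZ_{k,j}\ge s_j$ in every good cell. In that case $\zeta_{k,j}=\sigma_k$ in those cells.

\begin{lemma}\label{lem:gate}
For $j=1,2$, we have $|\dot G_j|\le V_j$. Moreover,
\begin{equation}\label{eq:gate}
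\dot G_j\ge2+\frac\kappa{10d}\sum_{k,\tau}f_{k,j,\tau}
\end{equation}
holds always for $j=1$, and holds for $j=2$ whenever level $2$ is locked.
\end{lemma}
\begin{proof}
The cell average of $\nu_k$ is $O(M^3)$. By \eqref{eq:intervals} and \eqref{eq:force}, $\delta_2|\dot Y_{k,2}|/2\le3+\nu_k/K$, whose average is $O(1)$. Since $h_j$ is $1$-Lipschitz, \eqref{eq:control}--\eqref{eq:force} give $|\dot G_j|=O(F_j+M^3)\le V_j$.

Set $U_{k,1}:=-\delta_2\dot Y_{k,2}/2$ and $U_{k,2}:=\dot Q_{k,\circ}/4$. Convexity of $h_j$ gives
\[
\dot G_j\ge\dot q[j]-\frac1{10d}\sum_{k,\tau}(2\kappa+\tau\kappa_j\zeta_{k,j})\dot Q_{k,j,\tau}+\frac1{10d}\sum_k\zeta_{k,j}U_{k,j}.
\]
The coefficients in the first sum lie in $[\kappa,3\kappa]$, and $\kappa M^3=1$. That sum therefore contributes at least $\frac\kappa{10d}\sum_{k,\tau}f_{k,j,\tau}-O(1)$.

For $j=1$, the other terms total at least $\alpha M/2-O(1)$, which suffices. For $j=2$ with level $2$ locked, use \eqref{eq:noise}, and apply Cauchy--Schwarz to the cells that are not good:
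\[
\frac1d\sum_k\zeta_{k,2}\dot Q_{k,\circ}\ge\frac1d\sum_k|\xi_k|-\frac2d\sum_{k\text{ not good}}\nu_k-O(1)\ge\frac{c_2M^3}2-O(M^{5/2}).
\]
This dominates $|\dot q[2]|=O(M^2)$.
\end{proof}

\subsection{The two layers}

For $j=1,2$, let $t_j$ be the time of the first iterate with $\lambda_j>0$, or $\infty$ if there is none. Say that layer $j$ is \emph{charged} if $\sigma_kY_{k,j}\ge\Delta_j-K^{2/5}$ in every good cell.

If layer $2$ is charged, then level $2$ is locked. Indeed $\sigma_kQ_{k,\circ}\ge0$ in good cells, so $\sigma_kZ_{k,2}\ge2s_2-K^{2/5}\ge s_2$.

If layer $1$ is charged and $t\le\min\{t_2,T_3\}$, then level $1$ is locked. Indeed \eqref{eq:closed} gives $\delta_2|Y_{k,2}|/2\le(\gamma_2+\delta_2M^4)T_3/2\le1/M$, so $\sigma_kZ_{k,1}\ge2s_1-K^{-1/10}-1/M\ge s_1$.

\begin{lemma}\label{lem:layer}
Let $j\in\{1,2\}$. Suppose that at every iterate with $t<t_j$ and $t\le T_3$, every good cell has $\pi_{k,j}\ge0$, and has $\pi_{k,j}=1$ if also $t\ge T_j$. Then $t_j\le8M^5T_j$. At every iterate with $t_j\le t\le T_3$, layer $j$ is charged and $\lambda_j\ge\min\{1,t-t_j\}$.
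\end{lemma}
\begin{proof}
Since $G_j$ starts at $0$ and $|\dot G_j|\le V_j$, we have $t_j\ge4T_j$. By \eqref{eq:closed}, every iterate with $3T_j\le t\le\min\{t_j,T_3\}$ has $\sigma_kY_{k,j}\ge\Delta_j-M^4T_3$ in good cells, so the layer is charged. Thus \eqref{eq:gate} holds at these iterates.

At least half of the cells are good. So at those of these iterates that precede $t_j$, \eqref{eq:closed} and \eqref{eq:gate} give
\[
\dot G_j\ge1+\kappa F_j/20\ge V_j/M^5.
\]
The first such iterate has $t\le3.5T_j$ and $G_j\ge-3.5T_jV_j$. The gate opens once $G_j>4T_jV_j$, so $t_j\le8M^5T_j$, which is less than $T_3$.

Now induct over the iterates from time $t_j$ to time $T_3$. If the layer has been charged so far, then \eqref{eq:gate} has held so far, and hence $\lambda_j\ge\min\{1,t-t_j\}$ up to and including the next iterate. By \eqref{eq:force}, the sum of force times step duration at any wall of layer $j$ since $t_j$ is at most
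\[
3K\Big(\frac1K+\eps^{2/3}\Big)+\frac2\kappa\int_{1/K}^{T_3}\frac{ds}{\min\{1,s\}}=O_M(K^{1/3}).
\]
In a good cell, the sampling errors contribute at most a further $M^4T_3$. At the next iterate, therefore, $\sigma_kY_{k,j}\ge\Delta_j-O_M(K^{1/3})\ge\Delta_j-K^{2/5}$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Before time $t_1$, \eqref{eq:intervals}, \eqref{eq:noise} and \eqref{eq:closed} show that every good cell has
\[
\sigma_k\dot Z_{k,0}\ge\frac{M^2-5}K-\frac{\delta_1}2(\Delta_1+M^4)\ge\frac1K.
\]
So $\sigma_kZ_{k,0}\ge ts_0$, and Lemma~\ref{lem:layer} applies with $j=1$.

Next consider the iterates with $t<t_2$ and $t\le T_3$. Before $t_1$ we have $\pi_{k,2}=0$. From $t_1$ on, level $1$ is locked, so $\pi_{k,2}=\lambda_1\ge0$ in good cells. Also $\lambda_1=1$ once $t\ge T_2$, since $T_2\ge t_1+1$. Thus Lemma~\ref{lem:layer} applies with $j=2$. Since $8M^5T_2+2\le T_3$, some iterate with $t\le T_3$ has $\lambda_2=1$ and level $2$ locked.

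That state persists forever. Whenever it holds, \eqref{eq:gate} gives $\dot G_2>0$, while \eqref{eq:noise} and \eqref{eq:force} give, in every good cell,
\[
\sigma_k\dot Z_{k,2}\ge\frac{M^2-5}4-\kappa\Big(\frac2\kappa+M^4\Big)>0.
\]
On the other hand, $\lambda_3=0$ for $t\le T_3$, by \eqref{eq:control} and the choice of $\theta_3$. Consequently
\begin{equation}\label{eq:order}
v[3]\le v[2]\quad\text{at every iterate.}
\end{equation}

It remains to compute risks. Let $\tilde\phi(x):=\phi(r+1+x)-\phi(r+1)$, which lies in $[\alpha x,\Lambda x]$ for $x\in[0,1]$. There is a constant $\cR_0$ such that, on the closed convex hull of the range of $\nabla\Psi$,
\[
\cR(v)=\cR_0+\frac1{10d}\sum_cH(v[c])+M\eps\,\tilde\phi(1-v[1])+M^2\eps\big[\tilde\phi(v[2])+\tilde\phi(1-v[3])\big],
\]
where $c$ ranges over cell coordinates and $0\le H(v[c])\le\eps$. Moving each coordinate by at most $\mu$ changes the risk by $O(\eps)$. Hence $\cR\ge\cR_0-O(\eps)$ on $\dom\psi$.

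The same formula applies to $u$, which has $u[2]=0$ and $u[3]=1$. So $\cR(u)\le\cR_0+O(M\eps)$, and $\cE(u)\le C\eps$. Finally, \eqref{eq:order} is preserved under averaging, so every convex combination $w$ of the iterates satisfies
\[
\cR(w)\ge\cR_0+\alpha M^2\eps-O(\eps)>\cR(u)+\eps.\qedhere
\]
\end{proof}

\section{The characterization: Corollaries~\ref{cor:char} and~\ref{cor:table}}

\begin{proof}[Proof of Corollary~\ref{cor:char}]
For (ii)$\Rightarrow$(i), apply Theorem~\ref{thm:upper} with radius $2B$, accuracy $\eps/4$, $\delta=1/2$, and $t\eta=4B/\eps$.

Suppose (ii) fails on some $[-r,r]$ with $r\ge1$. By continuity of $\omega$, for every integer $l$ there are $a,b\in[-r,r]$ and $\eps_l>J(a,b)$ with $S(a,b)>l\,\omega(\eps_l)\ge l\eps_l$. Since $S$ is bounded on this interval, $\eps_l\to0$. Since $\phi$ is convex and strictly decreasing, $|\phi'|\ge|\phi'(r)|>0$ on $[-r,r]$. For large $l$, Theorem~\ref{thm:lower} applies with $n=\lfloor S(a,b)/\eps_l^3\rfloor$ and a constant $C$ independent of $l$. It gives $N_C(\eps_l)\ge l\,\omega(\eps_l)/\eps_l^3$, so (i) fails.

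The last statement is the case $\omega(\eps)=\eps$, combined with Lemma~\ref{lem:doubling}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:table}]
The upper bounds follow from Theorem~\ref{thm:upper} and Lemma~\ref{lem:moduli}, except for $\phi(s)=1-s+(s_+)^p$. For that loss, take $a<b$ in $[-r,r]$ with $b>0$, since otherwise $S=0$. If $a\ge b/2$, then $\phi''$ varies by a bounded factor on $[a,b]$, so $S=O(J)$. If $a<b/2$, then \eqref{eq:JS} gives $J(a,b)\ge J(b/2,b)=c_pb^p$ with $c_p>0$, while $S\le2rp\,b^{p-1}$. Hence a multiple of $\eps^{1-1/p}$ is a modulus.

For the lower bounds, apply Theorem~\ref{thm:lower} to the following pairs. For small $\eps$, each has $J(a,b)<\eps$ and a midpoint slope of magnitude at least $1$.
\begin{center}
\begin{tabular}{lll}
\toprule
$\phi(s)$ & $(a,b)$ & lower bound on $S(a,b)$\\
\midrule
$(1-s)_+$ & $(0,\,1+\eps)$ & $1$\\
$|s|$ & $(-\eps/2,\,1)$ & $2$\\
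Huber, with $\phi'(s)=\max\{-1,\min\{1,s\}\}$ & $(1-\sqrt\eps,\,2)$ & $\sqrt\eps$\\
$|s|+s^2$ & $(-\eps/2,\,\sqrt\eps)$ & $2\sqrt\eps$\\
$1-s+(s_+)^p$ & $(-1,\,\eps^{1/p})$ & $p\,\eps^{1-1/p}$\\
\bottomrule
\end{tabular}
\end{center}
In each case $N_B(\eps)\ge S(a,b)/\eps^3$ for all $B\ge C$ and all small $\eps$.
\end{proof}

\end{document}
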